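# The Limits of Checkable Conditions for Submodularity in Sensor Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how to recognize the linear dynamical systems for which the Kalman filter error is a submodular function of the sensor schedule. Jawaid and Smith gave restrictive sufficient conditions for the log-determinant objective and asked whether submodularity can be tested. We consider systems with nonsingular dynamics and no process noise, in which one time update shrinks the initial covariance to at most $\alpha\le 1$ times itself and the signal-to-noise ratio is at most $\beta$. We find a sharp threshold. If $\alpha(1+\sqrt\beta)\le 1$, the objective is always sequence submodular. If $\alpha(1+\sqrt\beta)>1$, sequence submodularity over schedules of all lengths is undecidable, even when the dynamics and sensors are fixed and only the initial covariance varies.

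We also treat short horizons. For two-state systems with independent sensor noises and data written in binary, testing set submodularity is coNP-complete. This holds for the trace over one time step, and for the log-determinant over two time steps with process noise.

## 1 Introduction

A sensor network with a limited energy supply can afford only a few measurements at a time. A common way to choose them is to activate the sensors that most reduce the current estimation error. The standard justification for this greedy rule is submodularity: a measurement becomes less valuable as others are taken [1,8,14].

Whether this property holds depends on the system. Consider a state $x_{t+1}=Ax_t+w_t$ with initial covariance $\Sigma_0$, and let $D_S$ be the information matrix of a set $S$ of sensors. Jawaid and Smith [12] showed that the usual error metrics need not be submodular. They also proved [12, Thm. 13] that the log-determinant objective is monotone and sequence submodular when $A$ is nonsingular, there is no process noise, and

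$$A\Sigma_0A^\top\preceq\Sigma_0,\qquad A^\top D_SA\preceq D_S\ \text{ for all admissible } S. \tag{1}$$

The second condition is severe. With one measurement per step, it forces each nonzero sensor to be a left eigenvector of $A$. We ask how far (1) can be relaxed, and whether it can be replaced by an exact test.

*Related work:* Over one time step with independent noises, the log-determinant objective is always submodular [16]. For the trace, sufficient conditions based on M-matrices appear in [17], and bounds on the departure from submodularity appear in [4]. The recent survey [2, Sec. 9.3.2] describes (1) and its restrictiveness. Hardness results such as [18] concern finding a good selection, which is a different problem from recognizing a submodular objective.

*Testing and decidability:* The testing question is raised in [11] and in [12, Remark 11]. That remark suggests that an efficient test is unlikely, by analogy with testing arbitrary set functions [15], but leaves open whether the structure of the Kalman update can help. Recognition is known to be coNP-complete for quartic polynomials in binary variables [9]. Undecidability is known for reachability in linear systems whose input set is a finite union of affine subspaces [7]. We know of no earlier hardness proof for recognizing submodular Kalman objectives.

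*Contributions:* First, we prove that testing set submodularity is coNP-complete in dimension two, for the trace over one step and for the log-determinant over two steps with process noise (Theorem 5). Second, we show that (1) can be replaced by the scalar inequality $\alpha(1+\sqrt\beta)\le1$ between the contraction factor and the signal-to-noise ratio (Theorem 7). Our main result is that this inequality cannot be relaxed at all: for every pair $(\alpha,\beta)$ that violates it, sequence submodularity over schedules of all lengths is undecidable (Theorem 9). In particular, deleting the second condition in (1) leaves an undecidable problem, already with four sensors.

## 2 Preliminaries

This section recalls the two notions of submodularity and the undecidable problem that we use.

### 2.1 Set and Sequence Functions

**Definition 1 (Submodularity)** *A function $f$ on the subsets of a finite set is submodular if, for every subset $S$ and all distinct $i,j\notin S$,*
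$$\Lambda_f(S,i,j):=f(S\cup\{i\})+f(S\cup\{j\})-f(S\cup\{i,j\})-f(S)\ge0 .$$

This is equivalent to the usual diminishing returns property [14]. For a function $f$ on finite sequences, write $\sigma\parallel\upsilon$ for concatenation and $\Delta(\upsilon|\sigma)=f(\sigma\parallel\upsilon)-f(\sigma)$.

**Definition 2 (Sequence Submodularity [12])** *The function $f$ is monotone if $f(\sigma)\le f(\sigma')$ whenever $\sigma$ is a subsequence of $\sigma'$. It is sequence submodular if $\Delta(\upsilon|\sigma)\ge\Delta(\upsilon|\sigma')$ for all such pairs and all $\upsilon$.*

By telescoping, it suffices to check $\upsilon$ of length one.

### 2.2 Generalized Collatz Maps

**Lemma 3 (Conway [5])** *There are positive integers $q,N_*$ and positive rationals $a_0,\dots,a_{q-1}$, none equal to $1$, with the following properties. The map $g(i)=a_{i\bmod q}\,i$ sends positive integers to positive integers. The set $\mathcal H$ of all $N\ge1$ whose orbit $\{N,g(N),g(g(N)),\dots\}$ contains $N_*$ is undecidable.*

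We recall the encoding, to explain this normalization. Take a register machine with an undecidable halting problem [13]. We may assume that it changes control state at every step and empties its registers before halting. Give each state and each register its own prime, and let $q$ be the product of these primes. Encode a configuration by its state prime times the register primes raised to their contents.

The residue modulo $q$ determines the state and which registers are empty. A step therefore multiplies the code by a rational, different from $1$, that depends only on this residue. Use the multiplier $2$ on the remaining residues, and let $N_*$ be the prime of the halting state.

Note that each $qa_s$ is a positive integer, because it is a difference $g(i+q)-g(i)$.

## 3 The Submodularity Testing Problem

We use the model of [12]. The state $x_t\in\mathbb R^n$ satisfies $x_{t+1}=Ax_t+w_t$. There are $m$ scalar sensors, whose outputs at time $t\ge1$ are the entries of $Cx_t+v_t$. The vectors $x_0,w_t,v_t$ are independent, zero-mean and Gaussian, with covariances $\Sigma_0\succ0$, $W\succeq0$ and $V\succ0$. Throughout, $A$ is nonsingular.

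A set $S$ of sensors has information matrix $D_S=C_S^\top V_S^{-1}C_S$, where $C_S$ and $V_S$ are the corresponding submatrices. Activating the set $\sigma_t$ at time $t$ gives

$$\Sigma_{t|t}=\big((A\Sigma_{t-1|t-1}A^\top+W)^{-1}+D_{\sigma_t}\big)^{-1},\qquad \Sigma_{0|0}=\Sigma_0 .$$

Write $\Omega^\sigma=\Sigma_{t|t}$ for the covariance after $\sigma=(\sigma_1,\dots,\sigma_t)$. The objectives are

$$F_{\rm tr}(\sigma)=-\operatorname{trace}\Omega^\sigma,\qquad F(\sigma)=\log\det\Sigma_0-\log\det\Omega^\sigma .$$

The testing problem is to decide, from rational system matrices written in binary, whether an objective is submodular.

**Remark 4 (Two versions of the problem)** *For a fixed terminal time $T$, each objective is a set function on the $mT$ sensor–time pairs, as in [12, Sec. 6.1]. If instead every $\sigma_t$ has a prescribed size $k$, it is a sequence function. In the sequence version we require the property for schedules of all lengths, which is what (1) guarantees. With a bound on the length, it could be decided by enumeration.*

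## 4 Testing Set Submodularity

The counterexample for the trace in [12] has two states. Testing is already hard in this dimension.

**Theorem 5** *The following problems are coNP-complete, even for $n=2$ and diagonal $V$:*

1. *deciding whether $F_{\rm tr}$ is a submodular set function for $T=1$;*
2. *deciding whether $F$ is a submodular set function for $T=2$, with process noise allowed.*

The proof is in Appendix A.1. It builds two sensors that reinforce each other exactly when the other active sensors solve an instance of Subset Sum.

## 5 Testing Sequence Submodularity

We now take $W=0$, as in [12, Sec. 5.2]. For a schedule of length $t$, the recursion has the solution

$$\Omega^\sigma=A^t\Big(\Sigma_0^{-1}+\sum_{i=1}^t(A^\top)^iD_{\sigma_i}A^i\Big)^{-1}(A^\top)^t . \tag{2}$$

**Definition 6** *For $0<\alpha\le1$ and $\beta>0$, the class $\mathcal C(\alpha,\beta)$ consists of the systems with $W=0$, nonsingular $A$, and*
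$$A\Sigma_0A^\top\preceq\alpha\Sigma_0,\qquad D_S\preceq\beta\Sigma_0^{-1}\ \text{ whenever } |S|=k .$$

For $k=1$, the last condition says that each sensor's signal variance under $\Sigma_0$ is at most $\beta$ times its noise variance.

### 5.1 Submodularity Up to the Threshold

The positive result follows by bounding all reachable covariances from both sides, in the spirit of the spectral bounds in [4].

**Theorem 7** *If $\alpha(1+\sqrt\beta)\le1$, then $F$ is monotone and sequence submodular for every system in $\mathcal C(\alpha,\beta)$.*

**PROOF.** The hypothesis gives $\alpha<1$ and $1+\alpha\beta/(1-\alpha)\le1/\alpha$. The matrix $\Sigma_0^{-1/2}A\Sigma_0^{1/2}$ has the same norm as its transpose, so $A^\top\Sigma_0^{-1}A\preceq\alpha\Sigma_0^{-1}$. Hence the $i$th term of the sum in (2) is at most $\beta\alpha^i\Sigma_0^{-1}$, and

$$\alpha A^t\Sigma_0(A^\top)^t\preceq\Omega^\sigma\preceq A^t\Sigma_0(A^\top)^t .$$

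Any longer schedule $\sigma'$ therefore has $\Omega^{\sigma'}\preceq\alpha A^t\Sigma_0(A^\top)^t\preceq\Omega^\sigma$. This proves monotonicity. It also proves submodularity, since

$$\Delta(S|\sigma)=-\log(\det A)^2+\log\det\big(I+D_S^{1/2}A\Omega^\sigma A^\top D_S^{1/2}\big)$$

is non-decreasing in $\Omega^\sigma$. □

**Remark 8 (Arbitrary sensor networks)** *Theorem 7 does not constrain the directions of the sensors. If $A$ is nonsingular and exponentially stable, then $APA^\top\preceq\alpha P$ for some $P\succ0$ and $\alpha<1$. For any $C$, $V$ and $k$, the theorem applies when $\Sigma_0$ is a sufficiently small multiple of $P$.*

### 5.2 Undecidability Beyond the Threshold

**Theorem 9** *Let $0<\alpha\le1$ and $\alpha(1+\sqrt\beta)>1$. There are fixed rational matrices $A,C$ and a computable sequence of rational initial covariances $\Sigma_0^{(N)}$ such that, with $W=0$, $V=I$ and $k=1$:*

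1. *for every $N$, the system belongs to $\mathcal C(\alpha,\beta)$ and $F$ is monotone;*
2. *$F$ is sequence submodular if and only if $N\notin\mathcal H$.*

*Thus sequence submodularity is undecidable in $\mathcal C(\alpha,\beta)$. If $\alpha(1+\alpha\beta)>1$, four sensors suffice.*

The proof, in Appendices A.2–A.4, uses three kinds of sensors.

- Two *digit sensors* let a schedule spell out a finite set of integers. The variance of a certain signal attains a known lower bound only if this set proves that $N\in\mathcal H$.
- A *test sensor* alternates between this signal and an independent reference signal. For large times, the reference variance lies just above the lower bound. Attaining the bound then makes the test sensor more valuable one step later.
- *Priming sensors* offset the contraction of the dynamics, which would otherwise rule out such an increase. They can divide a variance by nearly $1+\beta(\alpha+\alpha^2+\cdots)$, and this exceeds $1/\alpha$ exactly beyond the threshold.

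**Corollary 10** *Consider rational systems with $W=0$, nonsingular $A$, $A\Sigma_0A^\top\preceq\Sigma_0$, $m=4$ and $k=1$. Any algorithm that accepts only systems with sequence submodular $F$ fails to accept some such system. This holds even if the algorithm need not halt on the inputs it does not accept.*

**PROOF.** Violations of Definition 2 can be enumerated, since each is a comparison of two rational numbers. Run this search in parallel with an algorithm that accepts exactly the submodular systems. This decides the property, contradicting Theorem 9 with $\alpha=\beta=1$. □

In particular, no scheme of finite, mechanically verifiable certificates covers all sequence submodular systems.

**Remark 11 (The scope of Theorem 9)** *The violations we construct have $\sigma$ as a prefix of $\sigma'$. The theorem therefore also holds for the weaker, prefix-based notion of submodularity in [19].*

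*The theorem concerns the exact property, and the violations can be very small. It does not say that good schedules are hard to find. For $W=0$, diagonal $V$ and fixed $T$, the function $F+T\log(\det A)^2$ is a normalized, monotone, submodular function of the sensor–time pairs, by (2) and [16]. The matroid greedy algorithm attains at least half of its optimum [8].*

## 6 Future Directions and Conclusions

### 6.1 Remaining Cases

Our construction uses periodic modes, so it does not cover matrices $A$ with positive real spectrum. The number of priming sensors can grow as $(\alpha,\beta)$ approaches the threshold, and we do not know whether this is necessary. We also leave open the decidability of the problem when only the second condition in (1) is kept. For set functions, it remains to treat the maximum eigenvalue, and data written in unary.

### 6.2 Conclusions

For systems with nonsingular dynamics and no process noise, $\alpha(1+\sqrt\beta)\le1$ is the best possible condition for sequence submodularity of the log-determinant in terms of contraction and signal-to-noise ratio. Beyond it, no algorithm recognizes the property over all schedule lengths. The conditions of [12] can thus be supplemented, but they cannot be completed to a checkable characterization. Unless P = NP, there is also no polynomial-time test for the two set functions in Theorem 5.

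## A Proofs of Main Results

### A.1 Proof of Theorem 5

Notation introduced in this subsection is local to it. Both problems are in coNP, because a triple with $\Lambda_f(S,i,j)<0$ can be verified in rational arithmetic. For $F$, one compares products of determinants.

For hardness we use the NP-complete problem Subset Sum [10]. Given positive integers $s_1,\dots,s_p$ and $B\le U:=\sum_i s_i$, it asks whether some subset sums to $B$.

*Part 1.* Put $K=1000U$ and $\mu=1+1/K$. For each $i\le p$, take a sensor with row $(1,0)$ and noise variance $K/s_i$. Add two *probes* with rows $(\mu,\pm1)$ and noise variance $K$. Let $c_i^\top$ be a sensor's row divided by its noise standard deviation, and define

$$P_S=\Big(\operatorname{diag}\big(1+\tfrac{3/2-B}{K},\,1\big)+\sum_{i\in S}c_ic_i^\top\Big)^{-1}.$$

With $A=I$, $W=0$ and $\Sigma_0=P_\emptyset$, the objective is $f(S)=-\operatorname{trace}P_S$. We have $\sum_i|c_i|^2\le0.006$ and $\|P_S^{-1}-I\|\le0.007$. Hence both $P_S$ and $P_S^2$ are within $0.02$ of $I$ in norm.

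Fix $S,i,j$. Let $r=c_i^\top P_Sc_j$, $h=c_i^\top P_S^2c_j$ and $\Delta_i=f(S\cup\{i\})-f(S)$. The matrix inversion lemma gives $\Delta_i=c_i^\top P_S^2c_i/(1+c_i^\top P_Sc_i)$ and

$$\Lambda_f(S,i,j)=\frac{r\,\big(2h-r(\Delta_i+\Delta_j)\big)}{(1+c_i^\top P_Sc_i)(1+c_j^\top P_Sc_j)-r^2}. \tag{A.1}$$

The denominator lies in $[1,2]$, and $\Delta_i+\Delta_j\le0.01$.

Suppose first that $i,j$ are not both probes. Then $c_i^\top c_j\ge0.7|c_i||c_j|$ and $|c_i||c_j|\ge1/K$. So $r$ and $h$ both lie between $0.68|c_i||c_j|$ and $1.02|c_i||c_j|$.

If $i,j$ are the probes, put $e=\sum_{l\in S}s_l-B$ and $x=1+(e+3/2)/K$. Then $P_S=\operatorname{diag}(1/x,1)$, and

$$r=-\frac{e-1/2-1/K}{K^2x},\qquad h=-\frac{(e+1/2)(\mu+x)}{K^2x^2}.$$

Since $e$ is an integer, $rh<0$ exactly when $e=0$.

In both cases, $1/(3K^2)\le|r|\le4|h|$. By (A.1), $\Lambda_f$ has the sign of $rh$, and

$$|\Lambda_f(S,i,j)|\ge|rh|/2\ge r^2/8\ge K^{-5}. \tag{A.2}$$

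Thus $f$ is submodular if and only if no subset sums to $B$.

*Part 2.* Keep the same sensors. Put $\lambda=K^{-6}$, $A=W=\lambda I$ and $\Sigma_0=\lambda^{-2}(P_\emptyset-\lambda I)$. If the set $S$ is used at time $1$, the predicted covariance at time $2$ is $\Pi=\lambda(I+\lambda P_S)$. Therefore

$$F(S,S')=\log\det\Sigma_0-\log\det\Pi+\log\det\big(I+D_{S'}^{1/2}\,\Pi\, D_{S'}^{1/2}\big).$$

For a $2\times2$ matrix $X\succeq0$, we have $|\log\det(I+X)-\operatorname{trace}X|\le\|X\|^2$. It follows that

$$F(S,S')=\text{const}+\lambda\operatorname{trace}D_{S'}+\lambda f(S)+E(S,S'),\qquad |E(S,S')|\le2\lambda^2 .$$

For two measurements at time $1$, $\Lambda_F$ thus differs from $\lambda\Lambda_f$ by at most $8\lambda^2<\lambda K^{-5}$. By (A.2), the two have the same sign.

The gain from adding sensor $j$ at time $2$ is $\log(1+c_j^\top\Omega^{(S,S')}c_j)$, which no additional measurement can increase. So $\Lambda_F\ge0$ for all other pairs, and $F$ is submodular if and only if $f$ is. □

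### A.2 Orbits as Subset Sums

Let $g$ be as in Lemma 3. Fix an integer $K\ge\max\{N_*,a_0,\dots,a_{q-1}\}$ and a rational $\rho\in(0,1/4]$ with $\rho^2<\alpha$. Put $\tau=\rho^{2q}$ and $d=2qK$, so that $\tau^K=\rho^d$. For a finite set $S$ of positive integers, define

$$\omega(i)=\tau^i-\tau^{g(i)},\qquad e_N(S)=\sum_{i\in S}\omega(i)-\tau^N+\tau^{N_*}.$$

Since $g(i)\ne i$, we have $|\omega(i)|\ge\tau^i/2$.

**Lemma 12** *If $N\in\mathcal H$, then $e_N(S)=0$ for some $S$. If $N\notin\mathcal H$, then $|e_N(S)|\ge\rho^{dt}/2$ for all $t\ge1$ and $S\subseteq\{1,\dots,t\}$.*

**PROOF.** If $N\in\mathcal H$, let $S$ consist of the orbit points before the first visit to $N_*$. They are distinct, and the sum telescopes.

Otherwise, write $e_N(S)=\sum_jn_j\tau^j$ with

$$n_j=\mathbf 1_{j\in S}-|S\cap g^{-1}(j)|-\mathbf 1_{j=N}+\mathbf 1_{j=N_*}.$$

Each $j$ has at most $q$ preimages, so $|n_j|\le q+1$. The orbit $\mathcal O$ of $N$ is closed under $g$ and omits $N_*$, so $\sum_{j\in\mathcal O}n_j\le-1$. Since $\sum_jn_j=0$, some $n_j$ is positive, and its index lies in $S\cup\{N_*\}$. The least $j_0$ with $n_{j_0}\ne0$ is therefore at most $Kt$. Using $\tau\le16^{-q}$,

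$$|e_N(S)|\ge\tau^{j_0}\Big(1-\frac{(q+1)\tau}{1-\tau}\Big)\ge\frac{\tau^{Kt}}2 .\qquad\square$$

### A.3 The Construction

*Constants.* Choose squares of positive rationals $\alpha_0<\alpha$ and $\beta_0<\beta$ with $\alpha_0(1+\sqrt{\beta_0})>1$. Define

$$\kappa_s=\Big(1+\beta_0\sum_{i=1}^s\alpha_0^i\Big)^{-1}.$$

Then $\kappa_0=1>\alpha_0>\lim_s\kappa_s$. Let $\ell\ge1$ be the least index with $\kappa_\ell<\alpha_0$. After decreasing $\beta_0$ slightly if necessary,

$$\kappa:=\kappa_\ell<\alpha_0<\kappa_{\ell-1}. \tag{A.3}$$

If $\alpha(1+\alpha\beta)>1$, choosing $\alpha_0,\beta_0$ close to $\alpha,\beta$ gives $\ell=1$. Next, fix rationals $\epsilon,\eta>0$ such that

$$\epsilon^2(d+1)\le\min\{1,\beta\},\qquad 0\prec\begin{bmatrix}\kappa(1-\eta^2)&\eta/2\\ \eta/2&\kappa\end{bmatrix}\prec\alpha I. \tag{A.4}$$

The last parameter is a small rational $\delta>0$, and we put $\gamma=\delta^{5(\ell+2)}$. All $O(\cdot)$ bounds refer to $\delta\to0$. They are uniform in $N$, in times $t\ge0$, and in schedules. One value of $\delta$ will therefore work for every $N$.

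*Deterministic sequences.* For an integer $t$, let $\psi(t)$ be the vector with entries

$$\psi_{l,s}(t)=\rho^{lt}\,\mathbf 1_{t\equiv s\ (\mathrm{mod}\ q)},\qquad 1\le l\le2d,\quad 0\le s<q.$$

Then $|\psi(t)|^2=\sum_{l=1}^{2d}\rho^{2lt}$. The rational linear functions of $\psi(t)$ are exactly the sequences $\sum_{l=1}^{2d}f_l(t)\rho^{lt}$ with rational $q$-periodic coefficients $f_l$. This family is closed under taking tail sums $\sum_{i>t}$.

Let $\varphi(t)$ be the part of $\psi(t)$ with $l\le d$, and set

$$h_j(t)=\epsilon\,\big(\varphi(t),\,j\rho^t\big),\qquad j\in\{0,1\}.$$

We have $\psi(t+1)=M\psi(t)$ and $h_j(t+1)=Qh_j(t)$, where $M$ and $Q$ are invertible, rational, weighted permutation matrices of norm $\rho$.

For $t>\ell$ and $a=a_{(t-\ell)\bmod q}$,

$$\rho^{-t}\omega(t-\ell)=\rho^{-2q\ell}\rho^{(2q-1)t}-\rho^{-2qa\ell}\rho^{(2qa-1)t}.$$

Both $2q-1$ and $2qa-1$ are integers in $[1,d]$. Hence there is a rational vector $\xi$ with last entry zero such that $u(t):=\xi^\top h_0(t)=\xi^\top h_1(t)$ satisfies

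$$\rho^tu(t)=\omega(t-\ell),\qquad |u(t)|\ge\rho^{dt}/2\qquad(t>\ell). \tag{A.5}$$

The entries of $u(t)h_0(t)$ are rational linear functions of $\psi(t)$. So there is a rational matrix $L$ with $L\psi(t)=-\sum_{i>t}u(i)h_0(i)$. With $\mathbf e$ denoting the last coordinate vector, put

$$b_N=\xi-L\psi(\ell)+\epsilon(\tau^N-\tau^{N_*})\mathbf e,\qquad b(t)=b_N+L\psi(t).$$

For $t\ge\ell$, this gives

$$b(t)=\xi+\sum_{i=\ell+1}^tu(i)h_0(i)+\epsilon(\tau^N-\tau^{N_*})\mathbf e. \tag{A.6}$$

The construction depends on $N$ only through the bounded vector $b_N$. Finally, define the rational vector $\chi=O(\delta)$ by the identity

$$2\eta\delta\,\chi^\top\psi(t)=(1-\kappa)\delta^2\sum_{l=1}^d\rho^{2lt}+\delta^4\xi^\top L\psi(t)+\delta^5\rho^{2dt}. \tag{A.7}$$

*The initial state.* Take independent standard Gaussian scalars $\pi_0,\dots,\pi_\ell,\nu$ and standard Gaussian vectors $\theta,\mu$, of the dimensions of $h_0$ and $\psi$ respectively. Independently of these, let $(\pi',\nu',\mu')$ be zero-mean Gaussian with covariance

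$$\begin{bmatrix}\kappa(1-\eta^2)&\eta/2&0\\ \eta/2&\kappa+\delta^4\eta^{-2}\xi^\top b_N&\chi^\top\\ 0&\chi&\kappa I\end{bmatrix}.$$

By (A.4), this matrix is positive definite for small $\delta$. Define

$$\zeta=\begin{bmatrix}\pi_\ell+\eta\nu+\delta^2b_N^\top\theta\\ \mu+\delta L^\top\theta\end{bmatrix},\qquad \zeta'=\begin{bmatrix}\pi'+\eta\nu'\\ \mu'\end{bmatrix},\qquad x_0=(\pi_0,\dots,\pi_\ell,\pi',\theta,\zeta,\zeta').$$

The state $x_0$ is an invertible linear image of the variables above. Its covariance $\Sigma_0=\Sigma_0^{(N)}$ is thus positive definite, rational, and computable from $N$.

We equip the linear functions of $x_0$ with the inner product $\langle X,Y\rangle=\mathbb E[XY]$ and its norm $\|\cdot\|$. With $z(t)=(1,\delta\psi(t))$, let

$$Y_t=z(t)^\top\zeta=\pi_\ell+\eta\nu+\delta\psi(t)^\top\mu+\delta^2b(t)^\top\theta,\qquad Y'_t=z(t)^\top\zeta',$$

$$G_t=\kappa+\eta^2+\delta^2|\psi(t)|^2+\delta^4\xi^\top b(t).$$

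Expanding the variance of $Y'_t$ and substituting (A.7) gives

$$\|Y'_t\|^2=G_t+\delta^5\rho^{2dt}-(1-\kappa)\delta^2\sum_{l=d+1}^{2d}\rho^{2lt}. \tag{A.8}$$

*The dynamics.* Put $Z=\operatorname{diag}(1,M^2)$, and define $A$ by

$$Ax_0=\big(\sqrt{\alpha_0}\,\pi_1,\dots,\sqrt{\alpha_0}\,\pi_\ell,\ \pi',\ \gamma\pi_0,\ Q^\top\theta,\ \zeta',\ \gamma Z^\top\zeta\big).$$

This matrix is rational, nonsingular, and independent of $N$. The operator $R(c^\top x_0)=c^\top Ax_0$ satisfies

$$R\pi_s=\sqrt{\alpha_0}\,\pi_{s+1}\ \ (s<\ell),\qquad R\pi_\ell=\pi',\qquad R\pi'=\gamma\pi_0,\qquad RY_t=Y'_t,\qquad RY'_t=\gamma Y_{t+2}.$$

*The sensors.* A sensor with row $c_j^\top$ observes the signal $X_j(t)=c_j^\top A^tx_0=R^tX_j(0)$ in unit noise. There are $\ell+3$ sensors, and their rows do not depend on $N$.

- The priming sensor $p_i$, for $1\le i\le\ell$, has $X_{p_i}(0)=\sqrt{\beta_0}\,\pi_{\ell-i}$. Thus $X_{p_i}(t)=\sqrt{\beta_0\alpha_0^t}\,\pi_{\ell-i+t}$ for $t\le i$, and $X_{p_i}(i+1)$ is a multiple of $\pi'$.
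- The digit sensor $j\in\{0,1\}$ has $X_j(t)=h_j(t)^\top\theta$.
- The test sensor $r$ has $X_r(0)=\gamma Y'_{-2}$. For even $t\ge0$,
$$X_r(t+1)=\gamma^{2+t/2}\,Y_t,\qquad X_r(t+2)=\gamma^{2+t/2}\,Y'_t. \tag{A.9}$$

Call the signals $X_r(t)$ with $t\ge1$, and $X_{p_i}(t)$ with $t\ge i+2$, *faint*. A faint signal at time $t$ has variance $O(\delta^{5t})$. For $r$, this follows from (A.9). For $p_i$, a signal carrying exactly $s\ge1$ factors of $\gamma$ has $t\le i+1+s(\ell+2)\le2s(\ell+2)$, so $\gamma^{2s}\le\delta^{5t}$. In particular,

$$\sum_j\sum_{t\ge1}\|X_j(t)\|^2=O(1). \tag{A.10}$$

### A.4 Proof of Theorem 9

For a schedule $\sigma$ of length $t$, define the operator

$$J_\sigma X=X+\sum_{i=1}^t\langle X_{\sigma_i}(i),X\rangle\,X_{\sigma_i}(i).$$

In an orthonormal basis, this is the posterior information matrix of the initial state. Hence $\operatorname{Var}(X|\sigma)=\langle X,J_\sigma^{-1}X\rangle$. Equation (2) and the matrix determinant lemma give

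$$\begin{aligned}F(\sigma)&=-t\log(\det A)^2+\log\det J_\sigma,\\ \Delta(j|\sigma)&=-\log(\det A)^2+\log\big(1+\operatorname{Var}(X_j(t+1)|\sigma)\big).\end{aligned} \tag{A.11}$$

**Lemma 13** *For small $\delta$, the system belongs to $\mathcal C(\alpha,\beta)$ and $F$ is monotone.*

**PROOF.** The class conditions say that $\|X_j(0)\|^2\le\beta$ for all $j$, and that $\|R\|^2\le\alpha$. The first holds by $\beta_0<\beta$, by (A.4), and because $\|X_r(0)\|=O(\gamma)$.

For the second, set $\delta=0$, where $\Sigma_0$ is still positive definite. Then $R$ annihilates $\pi',\nu',\mu'$. It maps the spans of

$$(\pi_0,\dots,\pi_{\ell-1}),\quad(\pi_\ell,\nu),\quad\mu,\quad\theta$$

into the spans of $(\pi_1,\dots,\pi_\ell)$, $(\pi',\nu')$, $\mu'$ and $\theta$, respectively. Within each list, the spans are mutually orthogonal. The squared norms of the four restrictions are $\alpha_0$, the largest eigenvalue of the matrix in (A.4), $\kappa$, and $\rho^2$. All are less than $\alpha$.

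Thus $A\Sigma_0A^\top\prec\alpha\Sigma_0$ at $\delta=0$. The limiting matrices do not depend on $N$, and $A,\Sigma_0$ differ from them by $O(\delta)$. The inequality therefore persists for small $\delta$.

Finally, $0\le\log\det J_\sigma=O(1)$ by (A.10), while $\det A\to0$. By (A.11), a longer schedule always has a larger value of $F$. □

We next compare the posterior variance of a sensor's next signal with the prior variance of its following one. For a schedule $\sigma$ of length $t$, consider the inequality

$$\operatorname{Var}(X_j(t+1)|\sigma)\ge\|X_j(t+2)\|^2. \tag{A.12}$$

**Lemma 14** *For small $\delta$, inequality (A.12) holds whenever $j\ne r$ or $t$ is odd.*

**PROOF.** For a unit vector $U$, let $\Gamma(U)=\sum_{j'}\sum_{i\ge1}\langle X_{j'}(i),U\rangle^2$. By the Cauchy–Schwarz inequality,

$$\operatorname{Var}(U|\sigma)\ge\frac1{\langle U,J_\sigma U\rangle}\ge\frac1{1+\Gamma(U)}. \tag{A.13}$$

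Take $U$ parallel to $X_j(t+1)$. It suffices to show that the right side is at least $\|RU\|^2$. There are three cases.

*Case 1: $U=\pi_s$ with $0\le s\le\ell$.* Apart from faint signals, the signals correlated with $U$ are one priming signal at each of the times $1,\dots,s$. So the right side of (A.13) is $\kappa_s-O(\delta)$. For $s<\ell$, we have $\|RU\|^2=\alpha_0<\kappa_s$ by (A.3). For $s=\ell$, we have $\|RU\|^2=\kappa(1-\eta^2)<\kappa$.

*Case 2: $U$ is a linear function of $\theta$.* Then $\Gamma(U)\le2\sum_{i\ge1}\rho^{2i}+O(\delta)<1$, while $\|RU\|^2\le\rho^2\le1/16$.

*Case 3: $U$ is parallel to $\pi'$ or to some $Y'_i$ with $i\ge0$.* The norms of these signals are bounded away from zero, so $\|RU\|=O(\gamma)$. Also $\Gamma(U)=O(1)$ by (A.10). □

By (A.9), the remaining case is the comparison of $\operatorname{Var}(Y_t|\sigma)$ with $\|Y'_t\|^2$ for even $t$. We use the variational bound that underlies Elfving's theorem on optimal design [6]. The hardness of the corresponding finite design problem is studied in [3].

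**Lemma 15** *The following hold for small $\delta$.*

1. *If $N\notin\mathcal H$, then $\operatorname{Var}(Y_t|\sigma)\ge\|Y'_t\|^2$ for every $t$ and every schedule $\sigma$ of length $t$.*
2. *If $N\in\mathcal H$, then $\operatorname{Var}(Y_t|\sigma)<\|Y'_t\|^2$ for some schedule $\sigma$ of even length $t$ that consists of $p_1,\dots,p_\ell$ followed by digit sensors.*

**PROOF.** Put

$$\Xi=\kappa\pi_\ell+\eta\nu+\delta\psi(t)^\top\mu+\delta^2\xi^\top\theta,$$

so that $\langle Y_t,\Xi\rangle=G_t$. Completing the square gives

$$\operatorname{Var}(Y_t|\sigma)=2G_t-\langle\Xi,J_\sigma\Xi\rangle+\operatorname{Var}(J_\sigma\Xi-Y_t\,|\,\sigma). \tag{A.14}$$

Call $\langle X_j(i),\Xi\rangle^2$ the *score* of sensor $j$ at time $i$. Then $\langle\Xi,J_\sigma\Xi\rangle$ is $\|\Xi\|^2$ plus the sum of the scores along $\sigma$. The scores are as follows:

- sensor $p_i$ at time $i$ scores $\kappa^2\beta_0\alpha_0^i$;
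- either digit sensor at time $i$ scores $\delta^4u(i)^2$;
- a faint signal at time $i$ scores $O(\delta^{5i})$;
- every other score is zero.

*Short schedules.* If $t<\ell$, then

$$\langle\Xi,J_\sigma\Xi\rangle\le\kappa^2/\kappa_{\ell-1}+\eta^2+O(\delta)=\kappa+\eta^2-\kappa^2\beta_0\alpha_0^\ell+O(\delta).$$

Both $G_t$ and $\|Y'_t\|^2$ equal $\kappa+\eta^2+O(\delta)$. So (A.14) gives $\operatorname{Var}(Y_t|\sigma)>\|Y'_t\|^2$.

*Regular schedules.* Now let $t\ge\ell$. Call $\sigma$ *regular* if it consists of $p_1,\dots,p_\ell$ followed by digit sensors. For such a schedule, let $S=\{i-\ell:\ i>\ell,\ \sigma_i=1\}$, and write $\theta_*=\mathbf e^\top\theta$.

The priming sensors contribute $(1-\kappa)\pi_\ell$ to $J_\sigma\Xi$. The digit sensors contribute $\delta^2\sum_{i=\ell+1}^tu(i)h_{\sigma_i}(i)^\top\theta$. By (A.5) and (A.6),

$$J_\sigma\Xi=Y_t+\delta^2\epsilon\,e_N(S)\,\theta_*.$$

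The last entry of $\xi$ is zero, so $\langle\Xi,\theta_*\rangle=0$ and $\langle\Xi,J_\sigma\Xi\rangle=G_t$. Thus (A.14) becomes

$$\operatorname{Var}(Y_t|\sigma)=G_t+\delta^4\epsilon^2e_N(S)^2\operatorname{Var}(\theta_*|\sigma). \tag{A.15}$$

Moreover, $\operatorname{Var}(\theta_*|\sigma)\ge1/2$, by (A.13) and Case 2 of Lemma 14.

*Irregular schedules.* At a time $i\le\ell$, sensor $p_i$ has a fixed positive score, and all other scores are $O(\delta^4)$. At a time $i>\ell$, the digit sensors score at least $\delta^4\rho^{2di}/4$ by (A.5). The ratio of any other score to theirs is

$$O(\delta^{5i-4}\rho^{-2di})=O\big((\delta\rho^{-2d})^i\big).$$

For small $\delta$, this is at most $1/2$ for all $i$ simultaneously.

Each departure from the regular pattern therefore lowers the total score by at least $\delta^4\rho^{2dt}/8$. Since regular schedules have $\langle\Xi,J_\sigma\Xi\rangle=G_t$, equation (A.14) shows that every irregular schedule satisfies

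$$\operatorname{Var}(Y_t|\sigma)\ge G_t+\delta^4\rho^{2dt}/8. \tag{A.16}$$

*Part 1.* Suppose $N\notin\mathcal H$ and $t\ge\ell$. Lemma 12, (A.15) and (A.16) give

$$\operatorname{Var}(Y_t|\sigma)\ge G_t+\epsilon^2\delta^4\rho^{2dt}/8$$

for every $\sigma$. By (A.8), this is at least $\|Y'_t\|^2$ once $\delta\le\epsilon^2/8$.

*Part 2.* Suppose $N\in\mathcal H$, and take $S$ with $e_N(S)=0$. For every large $t$, some regular schedule of length $t$ encodes $S$. By (A.15), it has $\operatorname{Var}(Y_t|\sigma)=G_t$. For fixed $\delta$, the last sum in (A.8) decays faster than $\rho^{2dt}$. Hence $\|Y'_t\|^2>G_t$ for all large $t$, and we choose such a $t$ to be even. □

**PROOF.** [Proof of Theorem 9] Fix a rational $\delta$ small enough for Lemmas 13–15. The first claim is Lemma 13. The number of sensors is $\ell+3$, which is four when $\ell=1$.

Let $N\notin\mathcal H$. By Lemmas 14 and 15, inequality (A.12) always holds. If $\sigma$ has length $t$ and $\sigma'$ has length $t'>t$, then $\|R\|\le1$ gives

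$$\operatorname{Var}(X_j(t'+1)|\sigma')\le\|X_j(t'+1)\|^2\le\|X_j(t+2)\|^2\le\operatorname{Var}(X_j(t+1)|\sigma).$$

By (A.11), $\Delta(j|\sigma')\le\Delta(j|\sigma)$. Thus $F$ is sequence submodular.

Let $N\in\mathcal H$. Take $\sigma$ from part 2 of Lemma 15, and let $\sigma'$ be $\sigma$ followed by the digit sensor $0$. Every signal measured in $\sigma'$ is a function of $\pi_\ell$ and $\theta$, which are independent of $Y'_t$. Hence

$$\operatorname{Var}(Y'_t|\sigma')=\|Y'_t\|^2>\operatorname{Var}(Y_t|\sigma).$$

By (A.9) and (A.11), $\Delta(r|\sigma')>\Delta(r|\sigma)$. Thus $F$ is not sequence submodular. Undecidability now follows from Lemma 3. □
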